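# When Is One Number Enough? Sufficient Representations in Factor Models with a Nonlinear Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear Gaussian factor model, the conditional mean of the outcome is a scalar *sufficient representation* of the covariates. We ask when any scalar representation is sufficient if the outcome depends on the factors through a nonlinear link. When mixtures of the outcome distribution are identified, there are exactly two possibilities: the link is a function of one linear index, or of the distance to an affine subspace in the metric of the factors' posterior. The result covers all smooth links, all unbounded Lipschitz links, and standard neural networks. Only the first possibility survives the addition of an informative covariate. For unbounded Lipschitz links and standard networks, we also show that the mutual information between a sufficient representation of $k$ covariates and their measurement error cannot vanish faster than $k^{-2}$. Even links attain this rate.

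## 1 Introduction

A representation is most convenient when it is short and can be reused across tasks. Montiel Olea and Velez (2022), henceforth MV, study this ideal in a linear Gaussian factor model, using the framework of Achille and Soatto (2018). They find that one number, the conditional mean of the outcome, is sufficient however many factors there are.

MV then let the outcome depend on the factors $z$ through a nonlinear link $\Omega(z)$, such as a neural network. They do not characterize sufficient representations in that model. The outcome still depends on the factors through one number, so one might expect it to depend on the covariates through one number as well. We determine when it does.

**Scalar Sufficient Representations.** Proposition 1 shows that a scalar sufficient representation exists if and only if the link is *single-index* or *radial*. The representation is arbitrary, except that it must be continuously differentiable on some open set. In probabilistic terms, a smooth statistic of a Gaussian vector has a single noncentrality parameter only if it is a function of a linear form or of a noncentral chi-square form.

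**Additional Covariates and Downstream Tasks.** A radial link has to match the posterior covariance of the factors. Proposition 2 shows that any informative new covariate destroys this match. Proposition 3 shows that the conditional mean cannot solve every downstream task outside the two classes.

**The Speed of Asymptotic Invariance.** The representations in MV share information of order $k^{-1}$ with the measurement error. Proposition 4 gives a sharp lower bound of order $k^{-2}$ for sufficient representations of any dimension, including randomized ones.

**Related Work.** Li and Yin (2007) prove that Gaussian measurement error preserves the smallest *linear* sufficient reduction, and they leave nonlinear reductions open. Lee, Li and Chiaromonte (2013) develop nonlinear reduction through a minimal sufficient $\sigma$-field. We ask when one regular function carries that $\sigma$-field.

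Planes, spheres and cylinders also characterize solutions of the heat equation whose level surfaces do not move over time (Alessandrini, 1990; Magnanini, Peralta-Salas and Sakaguchi, 2016). That hypothesis involves a continuum of times and yields local differential equations. Ours involves one noise level, and it assumes no relation between the level sets of the representation and those of the link. We rely instead on results of Pólya (1926) and Eremenko and Rubel (1996) on compositions of entire functions.

**Outline.** Section 2 contains the characterization. Section 3 applies it to decision problems. Section 4 treats invariance and representations of dimension two. All proofs are in the appendix.

## 2 Model and Main Results

We drop the observation index. The covariates $x\in\mathbb R^k$, factors $z\in\mathbb R^d$ and outcome $y\in\mathbb R$ satisfy

$$x=\beta'z+v,\qquad y\mid x,z\sim \mathcal K(\cdot\mid\Omega(z)). \tag{1}$$

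Here $z\sim\mathcal N(0,\mathbb I_d)$ and $v\sim\mathcal N(0,\Sigma_v)$ are independent, $\Sigma_v$ is diagonal and positive definite, and $\Lambda\equiv\beta\Sigma_v^{-1}\beta'$ has rank $d$. The link $\Omega:\mathbb R^d\to\mathbb R$ is Borel and $\mathcal K$ is a probability kernel. All parameters are known. Then

$$z\mid x\sim\mathcal N(\mu(x),V),\qquad V\equiv(\mathbb I_d+\Lambda)^{-1},\qquad \mu(x)\equiv V\beta\Sigma_v^{-1}x. \tag{2}$$

**Assumption 1.** The map $Q\mapsto\int\mathcal K(\cdot\mid t)\,Q(dt)$ is injective on probability measures.

This holds for normal and Poisson outcomes (Teicher, 1961) and for noiseless outcomes $y=\Omega(z)$. By uniqueness of Laplace transforms, it also holds for every exponential family in MV that has a Lebesgue density.

**Assumption 2.** The link is not almost everywhere equal to a function with at most two values. In addition, *at least one* of the following holds:

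a) $\Omega$ is infinitely differentiable.

b) $\Omega$ is Lipschitz and unbounded.

c) Some set $\{\Omega\in E\}$ of positive measure has bounded intersection with some nonempty open cone.

Condition a) has no growth restriction, and condition c) does not require continuity. Every nonconstant finite network with ReLU, logistic, tanh or softplus activations satisfies c). Indeed, such a network is definable in an o-minimal structure (Wilkie, 1996). Cell decomposition in direction and radius (van den Dries, 1998) then shows that either $\{\Omega\le t\}$ or $\{\Omega>t\}$ contains the far part of an open cone.

### 2.1 Sufficient and Regular Representations

**Definition 1.** A *representation* is a random element $R$ that is independent of $(y,z,v)$ given $x$. It is *sufficient* if $y\perp x\mid R$. It is a *regular scalar representation* if $R=R(x)$ for a Borel function $R:\mathbb R^k\to\mathbb R$ that is continuously differentiable on some nonempty open set.

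Some regularity is needed, because a Borel bijection can store all of $x$ in one number.

**Definition 2.** The link is *single-index* if $\Omega(z)=\omega(\alpha'z)$ almost everywhere, for a vector $\alpha$ and a Borel function $\omega$. It is *$V$-radial* if, almost everywhere,

$$\Omega(z)=\omega\big((z-z_0)'A(z-z_0)\big),\qquad A=A',\quad AVA=A,\quad \operatorname{rank}A\ge2. \tag{3}$$

The restriction on $A$ says that $V^{1/2}AV^{1/2}$ is an orthogonal projection.

### 2.2 Links with a Scalar Sufficient Representation

**Proposition 1.** Under Assumptions 1 and 2, a sufficient regular scalar representation exists if and only if the link is single-index or $V$-radial. One may take $\alpha'\mu(x)$ in the first case and $(\mu(x)-z_0)'A(\mu(x)-z_0)$ in the second.

Appendix A.1 contains the proof. We make three comments.

First, the two classes are narrow. There is no sufficient regular scalar representation for $z_1z_2$, $\max\{z_1,z_2\}$ or $\sin z_1+\sin z_2$, whatever the loadings. A ReLU network has one only if it is single-index.

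Second, the restrictions that exclude binary problems are necessary. If $y$ or $\Omega(z)$ takes two values, the conditional probability of one of them is sufficient, whatever the shape of the link.

Third, the proof uses the fact that posterior expectations of bounded functions of $\Omega(z)$ are entire functions of $\mu$. Scalar sufficiency makes them all functions of one entire function $T$. If $T$ is a polynomial, growth bounds limit its degree to two, and the integrality of indicator functions rules out every quadric except those in (3). If $T$ is transcendental, it is bounded on real space. This contradicts b) and c), and under a) it forces the level sets of $\Omega$ to be flat.

### 2.3 Adding a Covariate

**Proposition 2.** Let Assumptions 1 and 2 hold. Add to (1) a covariate $x_+=\beta_+'z+v_+$, with independent nondegenerate Gaussian error, such that $y\not\perp x_+\mid x$. If both $x$ and $(x,x_+)$ have sufficient regular scalar representations, then the link is single-index.

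The reason, detailed in Appendix A.2, is that a new covariate changes $V$ by a matrix of rank one, whereas $A$ has rank at least two.

## 3 Downstream Tasks

In MV, a representation *solves* a task if some risk-minimizing decision rule depends on $x$ only through it. They show that $\mathbb E[y\mid x]$ solves every task in the linear model.

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $\mathbb E|y|<\infty$.

i) If $\mathbb E[y\mid x]$, or any other regular scalar representation, solves every task, then the link is single-index or $V$-radial.

ii) Suppose the link has one of these forms, and $\mathbb E[y\mid z]$ is a monotone function of the corresponding linear or quadratic form that is not almost surely constant. Then $\mathbb E[y\mid x]$ is sufficient.

Thus, outside the two classes, every regular scalar summary loses information that some decision maker needs. The proof is in Appendix A.3.

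## 4 Extensions

### 4.1 The Speed of Asymptotic Invariance

Following MV, we measure dependence on the nuisance $v$ by the mutual information $I(R;v)$. Write the weighted least squares estimator of the factors as

$$z^*\equiv\Lambda^{-1}\beta\Sigma_v^{-1}x=z+\eta,\qquad \eta\sim\mathcal N(0,\Lambda^{-1}).$$

Suppose that $\Lambda/k$ converges to a nonsingular matrix while $\Omega$ stays fixed. A linear representation then has $I(\alpha'z^*;v)=\frac12\ln(1+\alpha'\Lambda^{-1}\alpha/\alpha'\alpha)$, which is of order $k^{-1}$.

**Proposition 4.** In this setting, let Assumption 1 hold.

i) Under Assumption 2b) or 2c), there is $c>0$ such that, for all large $k$, every sufficient representation satisfies $I(R;v)\ge c\,k^{-2}$.

ii) If $\Omega(-z)=\Omega(z)$, then $R=z^*z^{*\prime}$ is sufficient and $I(R;v)\le\frac12\mathbb E|\eta|^4=O(k^{-2})$.

The proof in Appendix A.4 shows that every sufficient representation reveals an event correlated with a Hermite polynomial of degree two. Measuring weak dependence by the first such degree is the idea behind the generative exponent of Damian et al. (2024).

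### 4.2 Representations of Dimension Two

The tie between low dimension and symmetry is special to scalars. Let $d=3$ and $V\propto\mathbb I_3$. Let $\delta_1,\delta_2$ be the distances to two skew lines that are more than two units apart, and set $\Omega=(1-\delta_1)_++(1-\delta_2)_+$.

Whenever $h(0)=0$, the function $h\circ\Omega$ is a function of $\delta_1$ plus a function of $\delta_2$. Hence $(\delta_1(\mu),\delta_2(\mu))$ is sufficient, although no one-parameter group of isometries preserves $\Omega$.

## 5 Conclusion

Scalar sufficiency extends from the linear factor model to single-index and $V$-radial links, and to no other link satisfying our assumptions. We have not settled the case in which a), b) and c) all fail, as they do for nonsmooth links that are periodic in every coordinate.

## A Proofs of Main Results

Let $Q_x$ be the law of $\Omega(z)$ given $x$. Let $\phi$ be the standard normal density on $\mathbb R^d$ and $\Phi$ the univariate normal c.d.f. Write $M(r,g)$ for the maximum of $|g|$ on the complex ball of radius $r$ about the origin. We use four published results.

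**(F1)** (Eremenko and Rubel, 1996.) If a family of nonconstant entire functions on $\mathbb C^d$ has pairwise linearly dependent gradients at every point, there is an entire $T:\mathbb C^d\to\mathbb C$ such that each member equals $g\circ T$ for some entire $g$. (If the outer functions are defined only on the range of $T$, and this range omits a point $t_0$, replace $T$ by $\log(T-t_0)$.)

**(F2)** (Pólya, 1926.) There is $c_0>0$ such that $M(r,g\circ\tau)\ge M(c_0M(r/2,\tau),g)$ for all entire $g,\tau$ on $\mathbb C$ with $\tau(0)=0$.

**(F3)** (Wiman's theorem; Boas, 1954, Chapter 3.) A nonconstant entire function $g$ on $\mathbb C$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|t|=r}|g(t)|=\infty$.

**(F4)** (Borell, 1975.) If a Borel set has $\mathcal N(m,\mathbb I_d)$-probability $p$, its $\delta$-neighborhood has probability at least $\Phi(\Phi^{-1}(p)+\delta)$.

### A.1 Proof of Proposition 1

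Given $x$, the index $\alpha'z$ is $\mathcal N(\alpha'\mu,\alpha'V\alpha)$. The quadratic form in (3) is noncentral chi-square with noncentrality $(\mu-z_0)'A(\mu-z_0)$. Lemma 1 in Appendix A.5 now gives the "if" part. The converse takes three steps.

**Step 1: Standardization.** Put $m=V^{-1/2}\mu(x)$ and replace $\Omega(\cdot)$ by $\Omega(V^{1/2}\cdot)$. This preserves Assumption 2, and $Q_x$ becomes the law of $\Omega(m+W)$ with $W\sim\mathcal N(0,\mathbb I_d)$. We must show that $\Omega$ is a function of a linear form, or of $|\Pi(z-z_0)|$ for an orthogonal projection $\Pi$.

Let $PF=F*\phi$. The operator $P$ is injective on tempered distributions. For bounded $F$, the function $PF$ is entire, and for $a,b\in\mathbb R^d$,

$$PF(a+ib)=e^{|b|^2/2}\int F(a+z)\phi(z)e^{ib'z}dz,\qquad |PF(a+ib)|\le\|F\|_\infty e^{|b|^2/2}. \tag{4}$$

For bounded Borel $h:\mathbb R\to\mathbb C$, write $f_h=P(h\circ\Omega)$. Some $f_h$ is nonconstant, by injectivity.

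**Step 2: A common inner function.** Let $R$ be a sufficient regular scalar representation. By Lemma 1, each $f_h(m(x))$ is almost everywhere a function of $R(x)$. The map $x\mapsto m$ is linear and onto. Therefore $R$ cannot be constant on a ball, since every $f_h$ would then be constant by analyticity.

So $R$ is one of a system of $C^1$ coordinates near some point. There, by Fubini's theorem and continuity, each $f_h(m(x))$ depends on that coordinate alone. The gradients of the $f_h$ are thus pairwise dependent on an open subset of $\mathbb R^d$, and hence on $\mathbb C^d$. By (F1),

$$f_h=g_h\circ T\quad\text{for all }h, \tag{5}$$

with $T$ and $g_h$ entire. We may take $T(0)=0$. Since $T$ is nonconstant, $g_h$ is unique and linear in $h$.

**Step 3: The two cases.** If $T$ is a polynomial, Lemma 2 finishes the proof. Suppose $T$ is transcendental. Applying (F2) on complex lines through the origin gives

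$$M\big(c_0M(r/2,T),\,g_h\big)\le\|h\|_\infty e^{r^2/2}. \tag{6}$$

Since $\ln M(r/2,T)/\ln r\to\infty$, every $g_h$ has order zero.

Fix a nonconstant $g_h$. The image under $T$ of a tube $\{|\operatorname{Im}m|\le r\}$ is connected and contains $0$, and $g_h$ is bounded on it by (4). By (F3), this image misses some circle about $0$. Thus

$$T\text{ is bounded on every tube }\{|\operatorname{Im}m|\le r\}. \tag{7}$$

Lemma 3 shows that (7) is impossible under b) or c). Lemma 4 shows that under a) it makes the link single-index. ∎

### A.2 Proof of Proposition 2

The new posterior covariance is $V_+=V-uu'$, where $u$ is a positive multiple of $V\beta_+$. Suppose the link is not single-index. By Proposition 1, it is a function of each of two quadratics $q,q_+$ of the form (3), with matrices $A,A_+$ adapted to $V,V_+$.

Choose an indicator $F=\mathbf 1\{\Omega\le t\}$ that is not almost everywhere constant. The support of its distributional gradient is a union of level sets of $q$. It is not contained in $\{q=0\}$, whose complement is connected. It therefore contains a level set $\{q=s\}$ with $s>0$, and this set is connected.

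If $\nabla q$ and $\nabla q_+$ were independent at a point of this set, $F$ would locally be a function of each of two different coordinates. It would then be almost everywhere constant near that point, which is impossible. So $q_+$ is constant on $\{q=s\}$. A quadratic that vanishes on this ellipsoidal cylinder is a multiple of $q-s$. Hence $A_+=\kappa A$ with $\kappa>0$.

The identities $AVA=A$ and $A_+V_+A_+=A_+$ give

$$(Au)(Au)'=(1-\kappa^{-1})A.$$

As $\operatorname{rank}A\ge2$, we get $Au=0$. Thus $\operatorname{Cov}(Az,x_+\mid x)=AV\beta_+=0$, and $Az\perp x_+\mid x$ by normality. Since $\Omega$ is a function of $Az$, it follows that $y\perp x_+\mid x$, a contradiction. ∎

### A.3 Proof of Proposition 3

**Part i):** Under the loss $(\mathbf 1\{y\le t\}-a)^2$, the optimal rule is almost surely $\mathbb P(y\le t\mid x)$. A representation that solves these tasks for all rational $t$ is therefore sufficient, and Proposition 1 applies.

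It remains to check that $\mathbb E[y\mid x]$ is regular. The posterior-to-prior density ratio of $z$ is proportional to $\exp(z'\beta\Sigma_v^{-1}x-z'\Lambda z/2)$. This function and its $x$-derivatives are bounded in $z$, locally uniformly in $x$. So $\mathbb E[y\mid x]$ is smooth by dominated convergence.

**Part ii):** The normal location family and the noncentral chi-square family are strictly stochastically increasing. Hence $\mathbb E[y\mid x]$ is a strictly monotone function of the sufficient representation in Proposition 1. ∎

### A.4 Proof of Proposition 4

**Part i):** Under b) or c), some set $\mathcal E=\{\Omega\in E\}$ has positive measure and misses balls of arbitrarily large radius. Let $p_k(z^*)=\mathbb P(z\in\mathcal E\mid x)$, noting that $\mu=(\mathbb I_d-V)z^*$. By Lemma 1, $p_k(z^*)$ is a function of any sufficient $R$.

The matrix $kV$ has a nonsingular limit, and a bounded part of $\mathcal E$ has positive measure. So there is $C$ such that $p_k(w)\ge e^{-Ck}$ whenever $|w|^2\le d+1$ and $k$ is large.

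Take a ball of radius $\rho+2$ that misses $\mathcal E$, and let $D$ be the concentric unit ball. If $\rho$ is large enough, then for all large $k$ and all $w\in D$,

$$p_k(w)\le\mathbb P(|V^{1/2}W|\ge\rho)<e^{-Ck}.$$

Thus $B_k=\{p_k<e^{-Ck}\}$ contains $D$ and lies in $\{|w|^2>d+1\}$.

Put $\pi_k=\mathbf 1_{B_k}*\phi$, so that $\pi_k(\eta)=\mathbb P(z^*\in B_k\mid\eta)$. Then

$$\Delta\pi_k(0)=\int_{B_k}(|w|^2-d)\phi(w)\,dw\ge\int_D\phi\equiv c_1>0.$$

The third derivatives of $\pi_k$ are bounded uniformly in $k$, so $\mathbb E\Delta\pi_k(\eta)\ge c_1/2$ for large $k$. Now apply data processing, Pinsker's inequality, and Bessel's inequality for the Hermite polynomials of degree two:

$$I(R;v)\ge2\operatorname{Var}\pi_k(\eta)\ge\big\|\Lambda^{-1/2}\,\mathbb E[\nabla^2\pi_k(\eta)]\,\Lambda^{-1/2}\big\|_F^2\ge\frac{c_1^2}{4d\,\lambda_{\max}(\Lambda)^2}.$$

**Part ii):** For an even link, $Q_x$ depends only on the pair $\pm z^*$, so $R$ is sufficient. Given $v$, the law of $R$ is the image under $w\mapsto ww'$ of the mixture $\frac12\mathcal N(\eta,\mathbb I_d)+\frac12\mathcal N(-\eta,\mathbb I_d)$. The likelihood ratio of this mixture against $\mathcal N(0,\mathbb I_d)$ has second moment $\cosh(|\eta|^2)$. Using the law of $zz'$ as a reference measure, Jensen's inequality gives

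$$I(R;v)\le\mathbb E\ln\cosh(|\eta|^2)\le\tfrac12\mathbb E|\eta|^4.\qquad∎$$

### A.5 Technical Lemmas

Lemmas 2–4 use the standardization and the factorization (5) from Appendix A.1.

**Lemma 1.** Under Assumption 1, $R$ is sufficient if and only if $Q_x$ is almost surely a measurable function of $R$.

*Proof.* The law of $y$ given $(x,R)$ is $\int\mathcal K(\cdot\mid t)Q_x(dt)$. Sufficiency says that this law is a function of $R$. The mixing map is an injective Borel map between standard Borel spaces, so it has a Borel inverse on its range. ∎

**Lemma 2.** If $T$ is a polynomial, then $\Omega$ is almost everywhere a function of a linear form or of $|\Pi(z-z_0)|$.

*Proof.* Fix an indicator $F=h\circ\Omega$ for which $f=PF$ is nonconstant.

**Step 1: The degree $n$ of $T$ is at most two.** Suppose $n\ge3$. Choose a real unit vector $\xi$ such that $p(s)=T(s\xi)$ has degree $n$. Then $u=g_h\circ p$ is nonconstant and $|u(s)|\le e^{(\operatorname{Im}s)^2/2}$.

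Near infinity, $p$ is a constant times the $n$th power of a univalent function $s+O(1)$. So for each $n$th root of unity $\zeta$, the equation $p(\tilde s)=p(s)$ has a solution $\tilde s=\zeta s+O(1)$. It follows that $u$ is bounded on every line $\zeta^{-1}\mathbb R$.

If $n\ne4$, these lines cut the plane into sectors of angle less than $\pi/2$. The Phragmén–Lindelöf principle then makes $u$ bounded.

If $n=4$, consider $u(s)e^{i\varepsilon s^2}$ in the first quadrant. It is bounded on the imaginary axis and where $\operatorname{Im}s\le4\varepsilon\operatorname{Re}s$. The remaining sector has angle less than $\pi/2$, so it is bounded there too. It is therefore bounded by the supremum of $|u|$ on the axes. Let $\varepsilon\to0$ and treat the other quadrants in the same way. In both cases we contradict Liouville's theorem.

**Step 2: Only round quadrics occur.** On $\mathbb R^d$, $f$ is real, so $\nabla f$ is parallel to the gradients of both $\operatorname{Re}T$ and $\operatorname{Im}T$. Let $q$ be a nonconstant one of these two polynomials. Rotate coordinates so that $\partial_jq=\kappa_jm_j+c_j$, and call $j$ *active* if $\partial_jq\not\equiv0$.

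For distinct active $j,l$ we have $(\partial_jq)\partial_lf=(\partial_lq)\partial_jf$. The operator $P$ commutes with derivatives and satisfies $m_jPG=P((z_j-\partial_j)G)$. By injectivity,

$$(\kappa_j-\kappa_l)\,\partial_j\partial_lF=\partial_l(F\,\partial_jq)-\partial_j(F\,\partial_lq). \tag{8}$$

Convolve (8) with area measure on a square of side $\delta$ with edges along axes $j$ and $l$. The left side becomes $\kappa_j-\kappa_l$ times a mixed second difference of $F$, which is integer-valued. The right side is $O(\delta)$ on any bounded set.

If $\kappa_j\ne\kappa_l$, the mixed difference must vanish almost everywhere on that set for small $\delta$. Dividing by $\delta^2$ and letting $\delta\to0$ gives $\partial_j\partial_lF=0$, so $\partial_j\partial_lf=0$. Near a point where $\partial_jq\,\partial_lq\ne0$ we can write $f=G(q)$, and then $G''=0$. By analyticity $f$ is a polynomial, which is impossible because it is bounded and nonconstant.

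Thus all active $\kappa_j$ are equal. So $q$ is either affine or an affine function of $|\Pi(m-z_0)|^2$.

**Step 3: Return to the link.** Every $\nabla f_h$ is parallel to $\nabla f$, and hence to $\nabla q$. If $q$ is affine or $\Pi$ has rank one, all $f_h$ depend on one linear form. Otherwise the level sets of $q$ are connected, and all $f_h$ are functions of $q$. In either case the relevant level sets are the orbits of a group of isometries.

Take $h$ bounded and injective. Since $P$ is injective and commutes with isometries, each element of the group preserves $h\circ\Omega$ almost everywhere. The Gaussian mollifications of $h\circ\Omega$ are therefore constant on orbits. They converge almost everywhere to $h\circ\Omega$, which proves the lemma. ∎

**Lemma 3.** Under Assumption 2b) or 2c), $T$ is unbounded on $\mathbb R^d$.

*Proof.* Suppose $T(\mathbb R^d)$ is bounded.

**Case b).** Changing the sign of $\Omega$ if necessary, choose $m_n$ with $\Omega(m_n)\to-\infty$ and $T(m_n)\to t_*$. For $s<\sup\Omega$, write $f_s=P\mathbf 1\{\Omega>s\}=g_s\circ T$. Then $0<f_s(m_n)\to0$, so $g_s$ has a zero of finite order $N_s$ at $t_*$.

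Let $s<\tilde s<\sup\Omega$. By the Lipschitz property, $\{\Omega>s\}$ contains a $\delta$-neighborhood of $\{\Omega>\tilde s\}$ for some $\delta>0$. By (F4), $f_{\tilde s}\le\Phi(\Phi^{-1}(f_s)-\delta)$, so $f_{\tilde s}(m_n)/f_s(m_n)\to0$. Therefore $N_{\tilde s}>N_s$. But no integer-valued function is strictly increasing on an interval.

**Case c).** There are a unit vector $\xi$ and $\kappa\in(0,1)$ such that $\{\Omega\in E\}$ misses the ball $B(n\xi,2\kappa n)$ for all large $n$. Write $P\mathbf 1\{\Omega\in E\}=g\circ T$. This function is positive and at most $e^{-cn^2}$ on $D_n=B(n\xi,\kappa n)$, for some $c>0$.

On a closed disk containing $T(\mathbb R^d)$, $g$ has finitely many zeros, each of finite order. As $T(D_n)$ is connected, there are a zero $t_*$ and $c_2>0$ such that $|T-t_*|\le e^{-c_2n^2}$ on $D_n$ along a subsequence.

Suppose some $g_h$ is transcendental. Then (6) gives $\ln M(r,T)=o(r^2)$. For fixed $a\in\mathbb R^d$, consider

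$$s\mapsto T(a+s(n\xi-a))-t_*.$$

Its modulus is at most $e^{o(n^2)}$ on $|s|\le2$, and at most $e^{-c_2n^2}$ on the segment $[1,1+\kappa/2]$. This segment has positive harmonic measure from $0$ in the slit disk. Subharmonicity of the log modulus gives $T(a)=t_*$ in the limit. So $T$ is constant, a contradiction.

Hence all $g_h$ are polynomials. Partition $\mathbb R$ into three Borel sets whose preimages under $\Omega$ have positive measure. The corresponding $g_h$ span a three-dimensional space that contains the constants. So there are finitely-valued $h_1,h_2$ whose polynomials have degrees $0<n_1<n_2$. Then

$$|f_{h_1}(ib)|\le C(1+|f_{h_2}(ib)|)^{n_1/n_2}\le C'e^{(n_1/n_2)|b|^2/2}.$$

By (4), $(h_1\circ\Omega)\phi$ has an integrable Fourier transform. Thus $h_1\circ\Omega$ agrees almost everywhere with a continuous function. Having finitely many values, it is constant. This contradicts $n_1>0$. ∎

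**Lemma 4.** If $\Omega$ is smooth and (7) holds, then $\Omega$ is single-index.

*Proof.* We show that moving each point a fixed distance along $\nabla\Omega$ preserves volume, and deduce that the level sets are flat. Steps 4 and 5 adapt the idea of Wigner measures (Lions and Paul, 1993).

Let $H(r)=\ln\sup_{|\operatorname{Im}m|=r}|T(m)|$. By the three-lines theorem, $r\mapsto H(|r|)$ is convex on $\mathbb R$, so $H$ is convex and nondecreasing. It is unbounded by Liouville's theorem. Its right derivative $H'$ therefore increases to some $\sigma\in(0,\infty]$.

**Step 1: $\sigma$ is finite.** Choose $a+ib$ with $|b|=r$ and $|T(a+ib)|\ge e^{H(r)}/2$. Apply (F2) to $s\mapsto T(a+sb)-T(a)$ on $|s|\le2$. Since $T$ is bounded on $\mathbb R^d$, there is $c_3>0$ such that, for large $r$,

$$|g_h(t)|\le\|h\|_\infty e^{2r^2}\quad\text{for }|t|\le c_3e^{H(r)}. \tag{9}$$

Suppose $\sigma=\infty$. Fix a closed ball whose image under $\Omega$ is a nondegenerate interval $J$. Fix $\varepsilon>0$, and put $N=\lceil\varepsilon r\rceil$. Consider the $(N+1)$-dimensional space of continuous functions that vanish outside $J$ and are piecewise linear on a uniform grid in $J$. It contains a complex-valued $h$ with $\|h\|_\infty=1$ for which $g_h$ vanishes to order at least $N$ at $0$.

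Apply (9) at $2r$ together with the Schwarz lemma. For large $r$ and $|\operatorname{Im}m|\le r$,

$$|f_h(m)|\le e^{8r^2}\big(e^{-rH'(r)}/c_3\big)^N\le e^{-r^2}.$$

Let $F=h\circ\Omega$ and choose $a$ in the ball with $|F(a)|=1$. Then $|F(a+z)-F(a)|\le CN|z|$ for all $z$. Let $\vartheta$ be a Schwartz function of integral one whose Fourier transform is supported in the unit ball. The integral

$$\int F(a+z)\phi(z)\,r^d\vartheta(rz)\,dz$$

equals $F(a)\phi(0)+O(\varepsilon+1/r)$. By (4), it is also $O(r^de^{-r^2})$. This is a contradiction for small $\varepsilon$ and large $r$.

From now on put $L=2\pi/\sigma$.

**Step 2: Points where $T$ is nearly maximal.** Consider a sequence of points $m=a+ib$ with $r=|b|\to\infty$, and write $\xi=b/r$. Call the sequence *extremal* if $\ln|T(m)|=H(r)-o(1)$.

For bounded $w\in\mathbb C^d$ we have $|b+\operatorname{Im}w|=r+\xi'\operatorname{Im}w+o(1)$. Along an extremal sequence, $e^{i\sigma\xi'w}T(m+w)/T(m)$ thus has modulus at most $1+o(1)$, and it equals one at $w=0$. By Montel's theorem and the maximum principle,

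$$T(m+w)/T(m)=e^{-i\sigma\xi'w}+o(1)\quad\text{locally uniformly in }w. \tag{10}$$

Fix $\varepsilon>0$. Apply (10) with $w=s\xi$ at points nearly attaining $H(r)$. By Rouché's theorem, for large $r$ the image of $\{|\operatorname{Im}m|\le r+\varepsilon\}$ under $T$ contains the circle $|t|=e^{H(r)}$. Hence $|g_h|\le\|h\|_\infty e^{(r+\varepsilon)^2/2}$ inside that circle.

Replacing $r$ by $r-2\varepsilon$ shows that $\ln|T(m)|\le H(r)-2\varepsilon\sigma$ implies $|f_h(m)|\le\|h\|_\infty e^{(r-\varepsilon)^2/2}$. Consequently, with $h$ allowed to vary along the sequence,

$$\|h\|_\infty\le1\ \text{ and }\ |f_h(m)|\ge e^{r^2/2-o(r)}\quad\Longrightarrow\quad\text{the sequence is extremal}. \tag{11}$$

**Step 3: An approximate period.** Define

$$\operatorname{osc}_K(r)=\sqrt r\,\big[H'(r+K\sqrt r)-H'(r-K\sqrt r)\big].$$

Take an extremal sequence with $\operatorname{osc}_2(r)\to0$. We claim that there are holomorphic functions $s(w)$ such that, locally uniformly in $w$,

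$$T(m+w+s(w)\xi)=T(m+w),\qquad s(w)\to L,\qquad \nabla s(w)=o(1/r). \tag{12}$$

On $|w|<1$ put

$$\tau(w)=e^{iH'(r)\sqrt r\,\xi'w}\,T(m+\sqrt r\,w)/T(m).$$

Let $w_\perp$ be the component of $w$ orthogonal to $\xi$. For large $r$,

$$|b+\sqrt r\operatorname{Im}w|\le r+\sqrt r\,\xi'\operatorname{Im}w+|\operatorname{Im}w_\perp|^2.$$

Therefore $|\tau(w)|\le\exp(o(1)+\sigma|\operatorname{Im}w_\perp|^2)$, while $\tau(0)=1$.

Let $(\tau_\infty,\xi_\infty)$ be any subsequential limit of $(\tau,\xi)$. By the maximum principle, $\tau_\infty=1$ on the unit disk of $\mathbb C\xi_\infty$. Moving off that disk in a real direction $\theta\perp\xi_\infty$ keeps $|\tau_\infty|\le1$. So $\partial_\theta\tau_\infty$ is purely imaginary on the disk, and hence constant there. Thus $\partial_{\xi_\infty}\nabla\ln\tau_\infty(0)=0$.

Undoing the scaling, $\ell(w)=\ln[T(m+w)/T(m)]$ satisfies $\partial_\xi\nabla\ell=o(1/r)$ locally uniformly. By (10), $\ell(w)=-i\sigma\xi'w+o(1)$. So the equation

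$$\ell(w+s\xi)=\ell(w)-2\pi i$$

has a holomorphic solution $s(w)\to L$. Differentiating it gives

$$\nabla s=-\frac{\nabla\ell(w+s\xi)-\nabla\ell(w)}{\partial_\xi\ell(w+s\xi)}=o(1/r).$$

This proves (12).

**Step 4: The frequencies of $e^{-i\lambda\Omega}$.** For $\lambda\ge1$, $b\in\mathbb R^d$ and $w\in\mathbb C^d$, let $h_\lambda(t)=e^{-i\lambda t}$ and

$$u(w)=\int\phi(z-w)e^{i(b'z-\lambda\Omega(z))}dz=e^{ib'w-|b|^2/2}f_{h_\lambda}(w+ib). \tag{13}$$

By Plancherel's theorem, $\int|u(w)|^2db=C_de^{|\operatorname{Im}w|^2}$, where $C_d=(2\pi)^d\int\phi^2$. Fix $a\in\mathbb R^d$. The mean value inequality for holomorphic functions gives, for $\rho\ge1$,

$$\int\sup_{|\operatorname{Re}w-a|\le\rho,\ |\operatorname{Im}w|\le1}\big(|u(w)|^2+|\nabla u(w)|^2\big)\,db\le C\rho^d. \tag{14}$$

Draw $b$ with density $|u(a)|^2/C_d$, and draw $Z$ with density proportional to $\phi(z-a)^2$. We claim that for each $\delta>0$ there is $K$ such that, for every $\lambda\ge1$, some coupling satisfies

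$$\mathbb P\big(|b-\lambda\nabla\Omega(Z)|>K\sqrt\lambda\big)\le\delta. \tag{15}$$

To prove this, replace the $L^2$-normalized $\phi(\cdot-a)$ by a nearby $\psi\in C_c^\infty$ of norm one. By Plancherel's theorem, both laws change by little in total variation, uniformly in $\lambda$. Take $\psi_0\in C_c^\infty$ of norm one, and draw $(\tilde z,\tilde b)$ from the density

$$(2\pi)^{-d}\Big|\int\psi(z)\,\lambda^{d/4}\psi_0(\sqrt\lambda(z-\tilde z))\,e^{i(\tilde b'z-\lambda\Omega(z))}dz\Big|^2.$$

Its marginals are the laws of $Z$ and $b$ plus independent errors, of root mean square $O(\lambda^{-1/2})$ and $O(\lambda^{1/2})$ respectively. Integration by parts and Plancherel's theorem give $\mathbb E|\tilde b-\lambda\nabla\Omega(\tilde z)|^2=O(\lambda)$, because $\nabla\Omega$ is Lipschitz on bounded sets. Combining the three couplings proves (15).

Now draw $\lambda$ uniformly from $[n,2n]$, independently of $Z$, and let $n\to\infty$. For fixed $K,c>0$, Fubini's theorem gives

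$$\mathbb E\operatorname{osc}_K(c\lambda)=O\big(\sigma-H'(cn/2)\big)\to0.$$

So, for each $K$, $\operatorname{osc}_K(\lambda|\nabla\Omega(Z)|)\to0$ in probability on $\{\nabla\Omega(Z)\ne0\}$.

Fix a nonnegative $\chi\in C_c(\mathbb R^d\setminus\{0\})$. By (15), $\operatorname{osc}_2(|b|)\to0$ in probability on the event $\{b/\lambda\in\operatorname{supp}\chi\}$. The part of this event where $|u(a)|<\lambda^{-d}$ has probability $O(n^{-d})$. After discarding probability $o(1)$ from the event, we are left with sets $G_n$ of pairs $(\lambda,b)$ on which (11) and (12) apply uniformly to $m=a+ib$.

**Step 5: An invariant measure.** Put $\gamma=e^{irs(0)}$. By (5), (12) and (13), on $G_n$ and locally uniformly in $w$,

$$u(a+w+s(w)\xi)=e^{irs(w)}u(a+w)=\gamma\,(1+o(1))\,u(a+w).$$

The map $w\mapsto w+s(w)\xi$ is asymptotically a translation, so we can iterate it and its inverse. For each fixed $j\in\mathbb Z$ this gives

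$$u(a+jL\xi+o(1))=\gamma^j(1+o(1))\,u(a). \tag{16}$$

By (14), $\limsup_n\mathbb E[\mathbf 1_{G_n}|\gamma|^{2j}]\le C(1+|j|)^d$. Markov's inequality with $j\to\pm\infty$ shows that $|\gamma|\to1$ in probability on $G_n$.

Now use (16) with $j=\pm1$, removing the $o(1)$ shift with the gradient bound in (14). With $\mathbb E_\lambda$ denoting the average over $\lambda$,

$$\liminf_n\mathbb E_\lambda\int\chi(b/\lambda)\big(|u(a\pm L\xi)|^2-|u(a)|^2\big)\,db\ge0. \tag{17}$$

For every fixed $\tilde a\in\mathbb R^d$, (15) with $\tilde a$ in place of $a$ implies

$$\int\chi(b/\lambda)|u(\tilde a)|^2db\to(2\pi)^d\int\chi(\nabla\Omega(z))\,\phi(z-\tilde a)^2dz.$$

To apply this to (17), split $\chi$ by a partition of unity so that $\xi$ is nearly constant on each piece. The error from freezing $\xi$ is uniformly small by (14).

Let $\nu$ be the image of Lebesgue measure on $U=\{\nabla\Omega\ne0\}$ under $z\mapsto(z,\nabla\Omega(z))$. Let $S(z,p)=(z-Lp/|p|,\,p)$. We have shown that

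$$\int\chi(p)\phi(z-a)^2\,d(S^{\pm1}_*\nu)\ge\int\chi(p)\phi(z-a)^2\,d\nu$$

for all $a$ and $\chi$.

Let $\tilde\nu$ be the convolution of $\nu$ with $\phi^2$ in the variable $z$. This convolution commutes with $S$. Hence $S_*\tilde\nu\ge\tilde\nu$ and $S^{-1}_*\tilde\nu\ge\tilde\nu$, which together give $S_*\tilde\nu=\tilde\nu$. Gaussian convolution is injective on tempered measures, so $S_*\nu=\nu$.

**Step 6: The level sets are flat.** The support of $\nu$ in $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ is the graph of $\nabla\Omega$ over $U$, and $S$ maps this graph onto itself. Put $\mathbf n=\nabla\Omega/|\nabla\Omega|$. For every integer $j$, the map $z\mapsto z-jL\mathbf n(z)$ is then a volume-preserving diffeomorphism of $U$.

So the polynomial $t\mapsto\det(\mathbb I_d-tD\mathbf n(z))$ has modulus one on $L\mathbb Z$. It is therefore constant, and $D\mathbf n(z)$ is nilpotent. The restriction of $D\mathbf n(z)$ to the tangent space of the level set is the shape operator, which is symmetric. Being symmetric and nilpotent, it vanishes.

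Each component of a regular level set is thus a relatively open and closed subset of a hyperplane, so it is a whole hyperplane. These hyperplanes are disjoint, and hence parallel. By Sard's theorem their union is dense in $U$. Therefore $\nabla\Omega$ is everywhere a multiple of one fixed vector, and $\Omega$ is single-index. ∎
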